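\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Mode-by-Mode Tucker Rank Reduction\\
Using Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Ghalamkari and Sugiyama: the
Kullback--Leibler projection of a positive tensor onto a \emph{bingo space},
a family of tensors of low Tucker rank, can be computed one mode at a time.
The proof rests on two properties of a single step. First, the step keeps
the row and column sums of certain matrices, so it changes the cost function
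only by a constant. Second, it forms linear combinations along one mode, so
slices that are proportional along another mode stay proportional. No
information geometry is needed, and the only inequality used is
$\log x\le x-1$. The argument also replaces an auxiliary proposition of the
original proof that is false as stated, and it extends to tensors with zero
elements.
\end{abstract}

\section{Introduction}

Approximation by a tensor of low \emph{Tucker rank} is a standard way to
compress multiway data~\cite{kolda}. For non-negative data, the error is
often measured by the Kullback--Leibler (KL) divergence. The best rank-$1$
approximation then has a closed form~\cite{ho,huang}, whereas higher ranks
are usually handled by iterative optimization~\cite{kim}. Ghalamkari and
Sugiyama~\cite{ltr} avoid this optimization by restricting the output to a
\emph{bingo space} $\cB=\cB^{(1)}\cap\dots\cap\cB^{(d)}$, in which
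$\cB^{(k)}$ constrains the $k$th mode. Their main result
\cite[Theorem~1]{ltr} says that projecting once onto each $\cB^{(k)}$ in turn
gives exactly the projection onto $\cB$.

Their argument uses the dual $\theta$- and $\eta$-coordinates of information
geometry~\cite{amari}. It needs the uniqueness of a point with given mixed
coordinates, a conservation law for $\eta$, M\"obius inversion, and the
formula for the best rank-$1$ tensor. The crucial point, that a later
projection does not undo an earlier one, is deduced from
\cite[Proposition~6]{ltr}. That proposition fails for a $2\times2$ matrix
(Section~\ref{sec:examples}). We know of no other proof of the theorem. The
method is presented again in~\cite{journal,thesis}; we have not examined the
proofs there, and our comments concern~\cite{ltr} only.

In this paper, we prove the theorem from the definitions, for every order,
size, and choice of bingos. The idea is to \emph{simplify the input without
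changing the minimization problem}. Each step shifts the cost function on
$\cB$ by a constant. After $d$ steps the input itself lies in $\cB$, and
nothing is left to minimize. We never have to parameterize the intersection
$\cB$, derive optimality equations, or assume that a projection exists.

The ingredients are familiar. For matrices, our step is the Legendre rank
reduction of~\cite{matrix}. That a log-linear fit depends on the data only
through certain marginal sums is classical~\cite{birch,csiszar}. That a
linear map on one mode cannot raise the rank on another is standard
multilinear algebra, used for example in the sequentially truncated
higher-order SVD~\cite{sthosvd}. Our contribution is the observation that
these facts, applied block by block, make up the entire proof.

The theorem concerns exact projections. For $d\ge3$, the algorithm printed
in~\cite{ltr}, Legendre Tucker rank reduction (LTR), does not always compute
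them. Section~\ref{sec:method} gives a step that does, and
Section~\ref{sec:examples} shows the difference.

\section{The Rank Reduction Procedure}\label{sec:method}

\subsection{Problem setup and notation}

Let $[n]=\{1,\dots,n\}$. Tensors belong to
$\mathbb{R}_{>0}^{I_1\times\dots\times I_d}$ unless stated otherwise. The
\emph{mode-$k$ expansion} $\cP^{(k)}$ arranges the elements of $\cP$ in a
matrix, whose row index is the $k$th index and whose column index is the
tuple of the other indices. The KL divergence is
\begin{equation}\label{eq:kl}
 \KL(\cP;\cQ)=\sum_{x}\Bigl(\cP_x\log\frac{\cP_x}{\cQ_x}-\cP_x+\cQ_x\Bigr),
\end{equation}
where $x$ runs over all index tuples. Applying $\log y\le y-1$ to
$y=\cQ_x/\cP_x$ shows that $\KL(\cP;\cQ)\ge0$, with equality exactly when
$\cP=\cQ$. As in \cite[Section~3.3]{ltr}, the \emph{$m$-projection} of $\cP$
onto a set is the minimizer of $\KL(\cP;\cQ)$ over all $\cQ$ in that set.

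Given a target rank $(r_1,\dots,r_d)$, fix any partition of each $[I_k]$ into
$r_k$ non-empty intervals. Let $C_k$ be the set of their left endpoints; this
is the set chosen in Step~1 of LTR. A \emph{block} of $\cP^{(k)}$ is the
submatrix formed by the rows in one interval.

\subsection{The block replacement}

For a positive matrix $M$ with row sums $s_i$, column sums $t_j$, and total
sum $\sigma$, put
\begin{equation}\label{eq:bar}
 \overline M_{ij}=s_it_j/\sigma .
\end{equation}
This matrix is positive, has rank $1$, and has the same row and column sums
as $M$. We define $T_k\cP$ to be the tensor obtained by
\emph{replacing every block $M$ of $\cP^{(k)}$ with $\overline M$}. The
procedure applies $T_1,\dots,T_d$ in turn.

\section{Theoretical Analysis of the Procedure}\label{sec:theory}

We first restate the bingo condition in terms of blocks and then give the two
properties of $T_k$ that yield the theorem. Complete proofs are in
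Appendix~\ref{app:proofs}.

\subsection{Bingo rule as proportionality of rows}

The $\theta$-parameters of a tensor $\cQ$ are determined by the triangular
system $\log\cQ_x=\sum_{x'\le x}\theta_{x'}$, where tuples are compared
componentwise. We write $\theta^{(k)}_{ij}$ for the mode-$k$ expansion of the
array $\theta$, and $\one=(1,\dots,1)$ for its first column index.

\begin{definition}[Bingo space~\cite{ltr}]\label{def:bingo}
A row $i\ge2$ is a \emph{bingo on mode-$k$} if $\theta^{(k)}_{ij}=0$ for every
$j\ne\one$. The space $\cB^{(k)}$ consists of the tensors for which every row
$i\in[I_k]\setminus C_k$ is a bingo on mode-$k$.
\end{definition}

\begin{proposition}[Bingos and blocks]\label{prop:blocks}
A tensor $\cQ$ belongs to $\cB^{(k)}$ if and only if every block of
$\cQ^{(k)}$ has rank $1$.
\end{proposition}

In particular, $T_k\cP\in\cB^{(k)}$. The $\theta$-parameters play no further
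role.

\subsection{Derivation of the projection theorem}

\paragraph{Effect on the mode being reduced}
The divergence from a matrix $M$ to a rank-$1$ matrix depends on $M$, up to
an additive constant, only through its row and column sums. These are the
sums that $T_k$ keeps.

\begin{proposition}[Conservation of the cost]\label{prop:cost}
For every $\cP$ and $k$ there is a constant $\kappa$ such that
\[
 \KL(\cP;\cQ)=\KL(T_k\cP;\cQ)+\kappa\qquad\text{for all }\cQ\in\cB^{(k)}.
\]
\end{proposition}

\paragraph{Effect on the other modes}
Each row of $\overline M$ is a multiple of the sum of the rows of $M$. Thus
$T_k$ performs row operations on $\cP^{(k)}$. On any other expansion these
are column operations, which keep proportional rows proportional.

\begin{proposition}[Conservation of bingos]\label{prop:keep}
If $\cP\in\cB^{(l)}$ and $k\ne l$, then $T_k\cP\in\cB^{(l)}$.
\end{proposition}

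Together, these properties give \cite[Theorem~1]{ltr}.

\begin{theorem}[Mode-by-mode projection]\label{thm:main}
Every positive tensor $\cP$ has a unique $m$-projection onto $\cB^{(k)}$,
namely $T_k\cP$, and a unique $m$-projection onto
$\cB=\cB^{(1)}\cap\dots\cap\cB^{(d)}$, namely $T_d\cdots T_1\cP$. Hence
successive $m$-projections onto $\cB^{(1)},\dots,\cB^{(d)}$ end at the
$m$-projection of $\cP$ onto $\cB$. The same holds for any order of the
modes.
\end{theorem}

Each $T_k$ keeps the total sum. If $\cP$ sums to $1$, then so do all these
minimizers, and the theorem remains true with every space restricted to
probability distributions, which is the convention of~\cite{ltr}.

\paragraph{Relationship to co-clustering and iterative scaling}
For $d=2$, the tensor $T_2T_1\cP$ is the approximation used in
information-theoretic co-clustering~\cite{dhillon}; see
Appendix~\ref{app:remarks}, and~\cite{banerjee,multiway} for Bregman and
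multiway extensions. One could reach Theorem~\ref{thm:main} from this closed
form by parameterizing the intersection $\cB$, showing that the closed form
is optimal there, and checking that the one-mode projections compose to it.
Our proof needs none of these three steps. Convergence in one cycle is also
known for iterative proportional scaling on suitable log-linear
models~\cite{coons}. That algorithm starts inside the model and projects onto
marginal constraints, whereas the procedure here starts at the data and
projects onto models.

\section{Numerical Examples}\label{sec:examples}

The following exact computations support our comments on~\cite{ltr}. They are
not used in the proof.

\paragraph{A vanishing parameter need not stay zero.}
Proposition~6 of~\cite{ltr} asserts that a one-body parameter, such as
$\theta_{2,1}$, remains zero under the best rank-$1$ approximation if it was
zero before. However,
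\[
 M=\frac15\begin{pmatrix}1&1\\1&2\end{pmatrix}
 \quad\text{gives}\quad
 \overline M=\frac1{25}\begin{pmatrix}4&6\\6&9\end{pmatrix},
\]
and $\theta_{2,1}=\log(M_{21}/M_{11})$ changes from $0$ to $\log(3/2)$.
Proposition~\ref{prop:keep} is the invariance that the theorem needs.

\paragraph{Blocks must be treated as matrices.}
Step~2 of LTR replaces each subtensor whose interval has length at least $2$
with its best rank-$1$ \emph{tensor}. This agrees with $T_k$ for $d=2$, but
not in general. Let $\cP$ be the $2\times2\times2$ tensor whose two mode-$1$
slices both equal
$\frac1{12}\bigl(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr)$, and take
the target rank $(1,2,2)$. Then $\cP\in\cB$, so $\cP$ is its own
$m$-projection, while Step~2 returns the constant tensor $1/8$.

Redefining $\cB^{(k)}$ to require that these subtensors have tensor rank $1$
would make the theorem false. Take a $3\times3\times2$ tensor of ones, except
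that $\cP_{3,1,2}=\cP_{3,2,2}=4$. Use the intervals $\{1,2\},\{3\}$ on the
first two modes and singletons on the third. Step~2 changes nothing on modes
$1$ and $3$. On mode $2$ it turns the fiber $\cP_{1,1,:}$ into $(2/3,4/3)$ and
leaves $\cP_{1,3,:}=(1,1)$, so the output violates the redefined constraint on
mode $1$.

\section{Conclusion}

We have proved the mode-by-mode projection theorem for bingo spaces from two
properties of the matrix replacement~\eqref{eq:bar}. It keeps row and column
sums, so the minimization problem does not change. It acts by row operations,
so the constraints already imposed on other modes survive. After one pass
over the modes, the tensor is feasible and therefore optimal.

\appendix

\section{Proof of Propositions}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:blocks}}
\begin{proof}
As in the proof of \cite[Proposition~1]{ltr}, we subtract the defining
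equations of $\theta$ in two consecutive rows:
\[
 \log\frac{\cQ^{(k)}_{ij}}{\cQ^{(k)}_{i-1,j}}
 =\theta^{(k)}_{i\one}+\sum_{\one\ne j'\le j}\theta^{(k)}_{ij'} .
\]
If row $i$ is a bingo, the last sum vanishes for every $j$. If it is not, the
sum vanishes at $j=\one$ but not at a minimal $j\ne\one$ with
$\theta^{(k)}_{ij}\ne0$. So row $i$ is a bingo exactly when rows $i-1$ and $i$
of $\cQ^{(k)}$ are proportional. These two rows lie in the same block exactly
when $i\notin C_k$.
\end{proof}

The proof is unchanged if the columns are ordered linearly. It therefore does
not matter whether $\theta^{(k)}$ in Definition~\ref{def:bingo} is read as the
expansion of $\theta$ or as the $\theta$-parameters of the matrix
$\cQ^{(k)}$.

\subsection{Proof of Proposition~\ref{prop:cost}}
\begin{proof}
By~\eqref{eq:kl}, it suffices to show that $\sum_x\cP_x\log\cQ_x$ is unchanged
when $\cP$ is replaced with $T_k\cP$. Let $M$ be a block of $\cP^{(k)}$, with
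row sums $s_i$ and column sums $t_j$. By Proposition~\ref{prop:blocks}, the
corresponding block of $\cQ^{(k)}$ has elements $u_iv_j$ with $u_i,v_j>0$. This
block contributes
\begin{equation}\label{eq:cross}
 \sum_{i,j}M_{ij}\log(u_iv_j)=\sum_i s_i\log u_i+\sum_j t_j\log v_j ,
\end{equation}
and $\overline M$ has the same $s_i$ and $t_j$ as $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:keep}}
\begin{proof}
Write elements as $\cP_{a,i,z}$, where $a$ is the $k$th index, $i$ is the $l$th
index, and $z$ lists the others. Let $J(a)$ be the interval containing $a$.
Equation~\eqref{eq:bar} reads
\begin{equation}\label{eq:linear}
 (T_k\cP)_{a,i,z}=w_a\sum_{b\in J(a)}\cP_{b,i,z},
\end{equation}
where the weight $w_a=s_a/\sum_{b\in J(a)}s_b$ does not depend on $i$ or $z$.
Hence, if $\cP_{b,i,z}=\gamma\,\cP_{b,i',z}$ for all $b,z$, then
$(T_k\cP)_{a,i,z}=\gamma\,(T_k\cP)_{a,i',z}$ for all $a,z$. Proportional rows
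of the mode-$l$ expansion thus stay proportional, and
Proposition~\ref{prop:blocks} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For distinct modes $k_1,\dots,k_n$, put $\cR=T_{k_n}\cdots T_{k_1}\cP$ and
$\cB'=\cB^{(k_1)}\cap\dots\cap\cB^{(k_n)}$. Each step imposes its own
constraint and, by Proposition~\ref{prop:keep}, keeps the earlier ones. Hence
$\cR\in\cB'$. Applying Proposition~\ref{prop:cost} at each step gives
\[
 \KL(\cP;\cQ)=\KL(\cR;\cQ)+\text{constant}\qquad\text{for all }\cQ\in\cB'.
\]
The right-hand side has the unique minimizer $\cQ=\cR$, so $\cR$ is the
$m$-projection of $\cP$ onto $\cB'$. The cases $n=1$ and $n=d$ are the
theorem.
\end{proof}

\section{Theoretical Remarks}\label{app:remarks}

\paragraph{Tensors with zero elements}
Allow non-negative tensors, define $\cB^{(k)}$ by requiring every block to
have rank at most $1$, and let $T_k$ leave zero blocks unchanged. Use the
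conventions $\log0=-\infty$ and $0\cdot(-\infty)=0$, so that $\KL$ takes
values in $[0,\infty]$. Equation~\eqref{eq:cross} then holds in
$[-\infty,\infty)$ for $u_i,v_j\ge0$, which gives
Proposition~\ref{prop:cost} with a finite $\kappa$.
Equation~\eqref{eq:linear} holds with $w_a=0$ on zero blocks, which gives
Proposition~\ref{prop:keep}. The proof of Theorem~\ref{thm:main} now applies
without change, so the positivity assumption of~\cite{ltr} can be dropped.

\paragraph{Closed form of the projection}
Let $s^{(k)}_a$ be the sum of row $a$ of $\cP^{(k)}$. Since $T_k$ keeps the row
and column sums of $\cP^{(k)}$, it keeps $s^{(l)}$ for every mode $l$. The
weights in~\eqref{eq:linear} can therefore all be computed from the input.
Writing $J_k$ for the interval containing $i_k$, we obtain
\[
 (T_d\cdots T_1\cP)_{i_1,\dots,i_d}
 =\Bigl(\sum_{x\in J_1\times\dots\times J_d}\cP_x\Bigr)
 \prod_{k=1}^d\frac{s^{(k)}_{i_k}}{\sum_{b\in J_k}s^{(k)}_b}.
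\]
For a normalized matrix, this is the distribution
$p(\hat x,\hat y)\,p(x\mid\hat x)\,p(y\mid\hat y)$ of Dhillon, Mallela, and
Modha~\cite{dhillon}, with the intervals as clusters.

\end{document}
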